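# Error Bounds for Locally Optimal Neural Networks

Claude

*Autonomous unpublished manuscript*

Convergence rates for neural networks usually concern best approximations or specially constructed ones, whereas training produces local minimizers. We show for a class of networks with one hidden layer that local minimizers converge as fast as best approximations. If $f$ has an integral representation with a positive continuous density and the $n$ outer weights are equal, then the error of a local minimizer either exceeds a constant independent of $n$ or has the optimal order $n^{-1/2-\rho/p}$. Here $\rho$ measures the smoothness of a neuron and $p$ is the number of its inner parameters. A similar result holds for free outer weights with weight decay. For ReLU perceptrons with uniformly distributed inputs on a sphere and a sufficiently large fixed output scale, we exclude the first alternative and allow bounded densities of any sign: at every width, every local minimizer is a best approximation up to a constant factor.

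*Key Words:* neural networks; error bounds; local minima; free knots.

## 1. INTRODUCTION

This paper is concerned with the accuracy of networks

$$f_n=\sum_{j=1}^n c_j\phi(t_j),\qquad c_j\in\mathbb R,\quad t_j\in P, \tag{1}$$

whose knots $t_j$ are only locally optimal. The neuron $\phi(t)=\phi(\cdot,t)$ belongs to a real Hilbert space $X$, and the parameter set $P$ has dimension $p$. We write $X_n$ for the set of all networks (1) and consider functions

$$f=Kh:=\int_P h(t)\phi(t)\,dt,\qquad h\in L^\infty(P). \tag{2}$$

Random sampling gives the rate $n^{-1/2}$ (cf. [2]). Burger and Neubauer [4] improved this to

$$\inf_{g\in X_n}\|f-g\|_X=\mathcal O\big(n^{-\frac12-\frac\rho p}\big) \tag{3}$$

if $\phi$ is Hölder continuous of order $\rho\le1$ (see also [13]). They fixed coefficients $c_j=\mathcal O(1/n)$ and showed that good knots exist. For smoother $\phi$ they obtained a bound which holds for many non-optimal knots but lacks the factor $n^{-1/2}$. Siegel and Xu [20] later proved (3) for all $\rho$. The rate is also attained by a greedy algorithm with a global search in each step [19] and, for ReLU networks, by prescribed quasi-uniform knots [12].

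None of these results applies to the knots found by a descent method for

$$J(c,t):=\|f-f_n\|_X^2. \tag{4}$$

This functional is not convex and can have non-global local minima [17]. Mean field theory [6] describes its gradient flow in the limit $n\to\infty$, which does not resolve errors as small as (3). Stationary points of kernel discrepancies are studied in [5], and locally optimal weight densities in [23]. The closest result known to us is due to Welper [22]. He showed in one dimension that critical points with sufficient local resolution satisfy optimal bounds where $f$ is convex or concave. We know of no earlier result giving the rate (3) for local minimizers when $p>1$.

Our aim is the estimate

$$\|f-f_n\|_X\le C\inf_{g\in X_n}\|f-g\|_X\qquad\text{for local minimizers } f_n, \tag{5}$$

with $C$ independent of $n$. In Section 2 we assume that $K^*K$ is elliptic and that $h$ is positive and continuous. With coefficients of size $\mathcal O(1/n)$, as in [4], we prove (5) for all local minimizers whose error is below a fixed threshold. We then treat free coefficients with weight decay, and we remove the threshold under an invariance condition when $h$ is close to a constant. In Section 3 we apply the results to ReLU perceptrons, where an output bias makes positivity and continuity of $h$ unnecessary.

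The main step is to show that local optimality leaves no hole of radius much larger than $n^{-1/p}$ between the knots. To this end we move groups of neighbouring knots so that their effects cancel on polynomials, an idea related to the finite element argument of [4]. Instability under the splitting of a single neuron appears in [11, 18]. The Laplacian of the potential was used in [1] to study local minimizers of interaction energies.

## 2. ERROR BOUNDS FOR LOCAL MINIMIZERS

Let $P$ be a compact connected smooth Riemannian manifold without boundary, of dimension $p\ge1$, with normalized volume $dt$ and open balls $B(y,r)$. We write $\|\cdot\|_\tau$ for the norm of $H^\tau(P)$, $\|\cdot\|_\infty$ for that of $L^\infty(P)$, and $\langle\cdot,\cdot\rangle$ for the duality extending the $L^2(P)$ product. By $\Psi^\kappa$ we denote the pseudodifferential operators with symbols in $S^\kappa_{1,0}$; see [21] for their calculus.

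Let $\phi:P\to X$ be continuous, and let $G=K^*K$ be the operator with kernel $(\phi(t),\phi(t'))_X$. Throughout this section we assume that

$$G\in\Psi^{-2s}\ \text{ is elliptic and injective},\qquad s=\tfrac p2+\rho,\quad \rho>1. \tag{6}$$

Then $G$ is a positive isomorphism from $H^{-s}$ onto $H^s$. Hence $A:=G^{-1}\in\Psi^{2s}$ and

$$\|Ke\|_X\sim\|e\|_{-s}\sim\|Ge\|_s,\qquad \langle Ag,g\rangle\sim\|g\|_s^2. \tag{7}$$

Since $\phi(t)=K\delta_t$, Sobolev's theorem shows that $\phi$ is continuously differentiable, and of class $C^\rho$ if $\rho\notin\mathbb N$. Constants $C$ never depend on $n$, on the knots, or on the coefficients.

With (1) and (2) we associate

$$\mu:=\sum_jc_j\delta_{t_j},\qquad e:=h-\mu,\qquad u:=Ge,$$

so that $u(t)=(f-f_n,\phi(t))_X$. As $s-1>p/2$, we have $e\in H^{1-s}$ and $u\in H^{s+1}\subset C^2$. If the knots are moved to $t_j'$, then $J$ changes by

$$-2\sum_jc_j\big(u(t_j')-u(t_j)\big)+\Big\|\sum_jc_j\big(\phi(t_j')-\phi(t_j)\big)\Big\|_X^2 .$$

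Thus, if all $c_j\ne0$, a local minimizer with respect to the knots satisfies

$$\nabla u(t_j)=0,\qquad j=1,\dots,n, \tag{8}$$

$$\sum_jc_j\nabla^2u(t_j)(v_j,v_j)\le\Big\|\sum_jc_j\,\partial_{v_j}\phi(t_j)\Big\|_X^2 \tag{9}$$

for all tangent vectors $v_j$ at $t_j$. We call knots satisfying (8) and (9) *stable*. The fill distance of the knots is $\ell_*:=\max_y\min_j\operatorname{dist}(y,t_j)$.

We need two preparatory lemmas. Part (i) of the first is the well-known estimate for functions with scattered zeros (cf. [14]).

**LEMMA 2.1.** *There is an $m\in\mathbb N$ such that the following holds for all sufficiently small $\ell$.*

(i) *If $g\in H^s$ has a zero in every closed ball of radius $\ell$, then*

$$\|g\|_\tau\le C\ell^{s-\tau}\|g\|_s\quad(0\le\tau\le s),\qquad \|g\|_\infty+\ell\|\nabla g\|_\infty\le C\ell^\rho\|g\|_s. \tag{10}$$

(ii) *For any $m$ points $t_j$ in a ball of radius $\ell$, not necessarily distinct, there is a unit vector $\alpha\in\mathbb R^m$ with*

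$$\Big|\sum_j\alpha_jg(t_j)\Big|\le C\ell^{\rho-1}\|g\|_{s-1}\qquad\text{for all } g\in H^{s-1}. \tag{11}$$

*Proof.* Let $B$ be a coordinate ball of radius comparable to $\ell$, and let $\tau>p/2$. The Bramble–Hilbert lemma [8], Sobolev's theorem, and scaling give a polynomial $q$ of degree less than $\tau$ with

$$\|g-q\|_{L^\infty(B)}\le C\ell^{\tau-p/2}|g|_{H^\tau(B)}.$$

If $\tau>p/2+1$, the same bound holds for $\ell\|\nabla(g-q)\|_{L^\infty(B)}$.

For (ii) take $\tau=s-1$, let $m$ exceed the dimension of this polynomial space, and choose $\alpha$ to annihilate it.

For (i) take $\tau=s$, and let the radius of $B$ be a sufficiently large fixed multiple of $\ell$. By Markov's inequality, $|q|+\ell|\nabla q|$ is then bounded on $B$ by a constant times the maximum of $|q|$ over the zeros of $g$ in $B$. Hence $|g|+\ell|\nabla g|\le C\ell^\rho|g|_{H^s(B)}$ on $B$, which gives the second estimate in (10). Integrating the square and summing over a cover with bounded overlap yields $\|g\|_0\le C\ell^s\|g\|_s$. The remaining cases follow by interpolation. ∎

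Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Fix $r_0\le1$ such that $10r_0$ is less than the injectivity radius. For $r\le 4r_0$ we put

$$\chi_{y,r}(t):=\chi(\operatorname{dist}(t,y)/r),\qquad \|g\|_{\tau,r}:=\|g\|_\tau+r^{-\tau}\|g\|_0.$$

**LEMMA 2.2.** *The following estimates hold uniformly for $y\in P$ and $r\le r_0$. If $|\nabla^i\theta|\le C_ir^{-i}$ for all $i\ge0$, then*

$$\|\theta g\|_s\le C\|g\|_{s,r}. \tag{12}$$

*If $T\in\Psi^\kappa$, $\kappa>0$, and $g$ vanishes outside $B(y,2r)$, then*

$$|\langle T((1-\chi_{y,4r})w),g\rangle|\le Cr^{-\kappa}\|w\|_\infty\|g\|_{L^1}. \tag{13}$$

*Finally, for $\psi=\chi_{y,r}$ and $g_1,g_2\in H^s$,*

$$|\langle[A,\psi]g_1,g_2\rangle|\le Cr^{-1}\|g_1\|_{s-1,r}\|g_2\|_{s,r}. \tag{14}$$

*Proof.* After localization and dilation by $1/r$, (12) states that a function with bounded derivatives is a multiplier of $H^s(\mathbb R^p)$. Estimate (13) follows from the standard bound $C\operatorname{dist}(t,t')^{-p-\kappa}$ for the kernel of $T$ off the diagonal.

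For an operator with smooth kernel, (14) is trivial. By a partition of unity we may therefore work in $\mathbb R^p$, with a symbol $a(x,\xi)$ compactly supported in $x$ and with

$$|\hat\psi(\zeta)|\le C_Nr^p(1+r|\zeta|)^{-N}\qquad\text{for all }N.$$

Let $\hat a$ be the Fourier transform of $a$ in $x$. Up to a constant, the pairing in (14) is

$$\iiint\big(\hat a(\eta,\xi+\zeta)-\hat a(\eta,\xi)\big)\hat\psi(\zeta)\,\hat g_1(\xi)\,\overline{\hat g_2(\xi+\zeta+\eta)}\,d\xi\,d\zeta\,d\eta .$$

Put $b(\xi):=r^{-1}+|\xi|$. By the mean value theorem, the difference in this integral is bounded by

$$C_N(1+|\eta|)^{-N}\,r^{-1}(1+r|\zeta|)^{2s}\,b(\xi)^{2s-1}.$$

We apply the inequality $b(\xi)\le b(\xi+\zeta+\eta)(1+r|\zeta|)(1+|\eta|)$ to the factor $b(\xi)^s$ and use the Cauchy–Schwarz inequality in $\xi$. The remaining integrals in $\zeta$ and $\eta$ are bounded independently of $r$. ∎

The next proposition is the core of the paper. It shows that, for stable knots, the imbalance between $h$ and $\mu$ on a small ball is essentially no larger than the fluctuation $S^{1/2}$ of a random sample.

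**PROPOSITION 2.1.** *There are $R\ge3$ and $\ell_0,C>0$, depending only on $P$ and $\phi$, with the following property. Let $h\in L^\infty$, let all $c_j\neq0$, let the knots be stable, and suppose that $\int_Pu=0$. For $\ell_*\le\ell\le\ell_0$ put*

$$S:=\sup_y\sum_{t_j\in B(y,\ell)}c_j^2,\qquad \omega:=\sup_y\inf_{z\in\mathbb R}\|h-z\|_{L^\infty(B(y,2R\ell))}.$$

*Then there is a number $Z\ge0$ such that, for all $y\in P$,*

$$|\langle e,\chi_{y,\ell}\rangle|+|\langle e,\chi_{y,\ell/2}\rangle|\le CZ, \tag{15}$$

$$\|u\|_\infty\le C\ell^{2\rho-1}Z,\qquad|\langle e,\chi_{y,\ell}u\rangle|\le C\ell^{2\rho-1}Z^2, \tag{16}$$

$$Z^2\le C(S+\omega^2\ell^{2p}). \tag{17}$$

*Moreover,*

$$\|u\|_s^2\le C\ell^{2\rho-p}\big(S+\|h\|_\infty^2\ell^{2p}\big). \tag{18}$$

*Proof.* Choose finitely many smooth vector fields $V_a$ spanning every tangent space, and put $w_a:=V_au\in H^s$. The operator $\sum_aV_a^*V_a$ is elliptic, and its kernel consists of the constants. Since $\int_Pu=0$, it follows that $u=\sum_bE_bw_b$ with fixed $E_b\in\Psi^{-1}$. From $e=Au$ we obtain

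$$e=\sum_bT_bw_b,\qquad V_ae=Aw_a+\sum_bT_{ab}w_b, \tag{19}$$

where $T_b=AE_b$ and $T_{ab}=[V_a,A]E_b$ belong to $\Psi^{2s-1}$.

Let $r:=R\ell$. The number $R\ge3$ will be fixed below, and we take $\ell_0\le r_0/R$. Until $R$ is fixed, all constants are independent of it. We define

$$Y:=\max_a\sup_y\|\chi_{y,r}w_a\|_s<\infty,\qquad Z:=\ell^{1-\rho}Y.$$

By (8), the product of $w_a$ with any smooth function vanishes at the knots, so (10) applies to it. In particular,

$$\|w_a\|_\infty+\ell\|\nabla w_a\|_\infty\le C\ell^\rho Y=C\ell^{2\rho-1}Z. \tag{20}$$

For given $y$ write $\psi:=\chi_{y,r}$ and $\tilde w_a:=\chi_{y,4r}w_a$. The function $\chi_{y,4r}$ is a sum of a bounded number of products $\theta_i\chi_{y_i,r}$ with $\theta_i$ as in (12). Therefore (10) and (12) yield

$$\|\psi w_a\|_{s,r}+\|\psi^2w_a\|_s+\|\tilde w_a\|_s\le CY,\qquad\|\tilde w_a\|_{s-1,r}\le C\ell Y. \tag{21}$$

*Proof of (15) and (16).* The bound for $\|u\|_\infty$ follows from (20) and $\int_Pu=0$. Let $g\in H^{s-1}$ vanish outside $B(y,2\ell)$. We split $w_b=\tilde w_b+(w_b-\tilde w_b)$ in (19) and use (13), (20), and (21) to get

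$$\begin{aligned}|\langle e,g\rangle|&\le CY\|g\|_{s-1}+Cr^{1-2s}\ell^{\rho+p}Y\|g\|_\infty\\&\le CZ\big(\ell^{\rho-1}\|g\|_{s-1}+\|g\|_\infty\big).\end{aligned}$$

Write $g$ in normal coordinates at $y$, dilated by $1/\ell$. The last bracket is at most a constant times the $H^{s-1}(\mathbb R^p)$ norm of $g$ in these coordinates. This proves (15).

In the same coordinates, $\psi w_a$ has $H^s$ norm at most $C\ell^\rho\|\psi w_a\|_{s,\ell}\le C\ell^\rho Y$. On the ball of radius $3$ we have $\psi=1$. There $\nabla u$ is thus bounded in $H^s$, and $u$ in $L^\infty$, by $C\ell^\rho Y$. Taking $g=\chi_{y,\ell}u$ completes the proof of (16).

*Use of the second order condition.* Fix $a$, take any $m$ knots in a ball of radius $\ell$, and choose $\alpha$ as in (11). Since $V_aK^*:X\to H^{s-1}$ is bounded, duality gives

$$\Big\|\sum_j\alpha_j(V_a\phi)(t_j)\Big\|_X^2\le C_1\ell^{2\rho-2}.$$

In (9) we set $v_j=\alpha_jV_a(t_j)/c_j$ for these knots and $v_j=0$ for the others. By (8), $\nabla^2u(V_a,V_a)=V_aw_a$ at every knot. Hence

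$$\sum_j\alpha_j^2\,c_j^{-1}V_aw_a(t_j)\le C_1\ell^{2\rho-2}.$$

As $\sum_j\alpha_j^2=1$, at least one of the $m$ knots satisfies $c_jV_aw_a(t_j)\le C_1\ell^{2\rho-2}c_j^2$. So fewer than $m$ knots in the ball violate this inequality. For those we use (20) and $|c_j|\le S^{1/2}$. The result is

$$\sum_{t_j\in B(y,\ell)}\big(c_jV_aw_a(t_j)\big)_+\le C\ell^{2\rho-2}\big(S^{1/2}Z+S\big)\qquad\text{for all }y. \tag{22}$$

*Proof of (17).* At the knots, the function $D:=\operatorname{div}(\psi^2w_aV_a)\in H^{s-1}$ equals $\psi^2V_aw_a$. Integration by parts and $e=h-\mu$ give

$$\langle V_ae,\psi^2w_a\rangle=-\langle e,D\rangle=\sum_jc_j\psi(t_j)^2V_aw_a(t_j)-\int_PhD. \tag{23}$$

By (19) and $\psi\tilde w_a=\psi w_a$, the left hand side equals

$$\langle A\psi w_a,\psi w_a\rangle-\langle[A,\psi]\tilde w_a,\psi w_a\rangle+\sum_b\langle T_{ab}\tilde w_b,\psi^2w_a\rangle$$

plus terms containing the differences $w_b-\tilde w_b$. By (14) and (21), the commutator term is at most $C\ell r^{-1}Y^2$ in modulus, and the sum over $b$ is at most $C\ell Y^2$. By (13) and (20), the remaining terms are at most

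$$Cr^{-2s}r^p\ell^{2\rho}Y^2=CR^{-2\rho}Y^2.$$

Using (7) and $\ell\le1/R$, we conclude that

$$\langle V_ae,\psi^2w_a\rangle\ge C_2^{-1}\|\psi w_a\|_s^2-C_2R^{-1}Y^2.$$

We now fix $R:=\max\{3,2C_2^2\}$. The supremum of the left hand side of (23) over $y$ and $a$ is then at least $Y^2/(2C_2)$.

On the right hand side of (23), we cover the support of $\psi$ by a bounded number of balls of radius $\ell$ and apply (22). Since $\int_PD=0$, we may subtract any constant from $h$. Also $|D|\le C\ell^{2\rho-2}Z$ by (20). After division by $\ell^{2\rho-2}$ we arrive at

$$Z^2\le C\big(S^{1/2}Z+S+\omega\ell^pZ\big),$$

which implies (17).

*Proof of (18).* Identity (23) also holds with $\psi\equiv1$. Put $W:=\max_a\|w_a\|_s$. By (7), (10), and (19), its left hand side is then at least $C^{-1}\|w_a\|_s^2-C\ell W^2$. For small $\ell_0$, estimates (20) and (22) therefore give

$$\begin{aligned}W^2&\le C\ell^{2\rho-2}\big(\ell^{-p}(S^{1/2}Z+S)+\|h\|_\infty Z\big)\\&\le C\ell^{2\rho-2-p}\big(S+\|h\|_\infty^2\ell^{2p}\big).\end{aligned}$$

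The last step uses (17) and $\omega\le\|h\|_\infty$. Finally, $\|u\|_s\le C\max_a\|w_a\|_{s-1}\le C\ell W$ by (10). ∎

Moving the knots cannot correct the sum of the coefficients. We account for this by

$$\beta:=\min\Big\{\Big|\int_Ph-\sum_jc_j\Big|,\ |u(t_1)|,\dots,|u(t_n)|\Big\}.$$

Since $\partial J/\partial c_j=-2u(t_j)$, we have $\beta=0$ if the coefficients have the correct sum or if one of them is optimal. Let $\gamma:=\int_Pu$. Then

$$|\gamma|\le|u(t_j)|+C\|u-\gamma\|_s,\qquad \gamma\langle A1,1\rangle=\langle e,1\rangle-\langle u-\gamma,A1\rangle.$$

Together with (7) this shows that

$$\|f-f_n\|_X\le C\big(\|u-\gamma\|_s+\beta\big). \tag{24}$$

**THEOREM 2.1.** *Let (6) hold and let $h_0\in C(P)$ be strictly positive. There are $\varepsilon,C>0$, depending only on $P$, $\phi$, and $h_0$, with the following property. Let $f=Kh$ with $\|h-h_0\|_\infty\le\varepsilon$, and let $f_n$ have stable knots and coefficients $0<c_j\le\bar c$. If $\|f-f_n\|_X\le\varepsilon$, then*

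$$\ell_*\le C\bar c^{\,1/p},\qquad\|f-f_n\|_X\le C\big(\bar c^{\,\frac12+\frac\rho p}+\beta\big).$$

*In particular, if $c_j=\frac1n\int_Ph$, then every choice of stable knots satisfies either $\|f-f_n\|_X>\varepsilon$ or*

$$\ell_*\le Cn^{-\frac1p}\qquad\text{and}\qquad\|f-f_n\|_X\le Cn^{-\frac12-\frac\rho p}. \tag{25}$$

*Proof.* Put $h':=h-\gamma A1$, $e':=h'-\mu$, and $u':=Ge'=u-\gamma$. Conditions (8) and (9) involve only derivatives of $u$, so Proposition 2.1 applies to the primed quantities. Since $|\gamma|\le C\varepsilon$, we have $\|h'-h_0\|_\infty+\|e'\|_{-s}\le C\varepsilon$. In particular, $C^{-1}\le h'\le C$ for small $\varepsilon$.

If $\ell\le r_0$ and $B(y,\ell)$ contains no knot, then

$$C^{-1}\ell^p\le\langle e',\chi_{y,\ell/2}\rangle\le C\varepsilon\ell^{-\rho}. \tag{26}$$

Thus $\ell_*\le C\varepsilon^{1/(p+\rho)}$ for small $\varepsilon$, and we may use Proposition 2.1 with $\ell=\ell_*$. There is a ball of this radius without knots, so (15) and (26) give $\ell_*^p\le CZ$. As $h_0$ is uniformly continuous, $\omega$ becomes arbitrarily small with $\varepsilon$, and the last term in (17) can be absorbed. Using (15) once more, we obtain

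$$\ell_*^p\le CZ,\qquad Z^2\le CS,\qquad|\langle\mu,\chi_{y,\ell_*}\rangle|\le CZ\quad\text{for all }y. \tag{27}$$

So far the signs of the coefficients have played no role.

For positive coefficients,

$$S\le\bar c\,\sup_y\langle\mu,\chi_{y,\ell_*}\rangle\le C\bar cZ.$$

Hence $Z\le C\bar c$ and $\ell_*^p\le C\bar c$, which is the first assertion.

Now let $\ell:=\max\{\ell_*,\bar c^{\,1/p}\}\le C\bar c^{\,1/p}$. If $\ell>\ell_0$, the second assertion follows from $\|f-f_n\|_X\le\varepsilon$. Otherwise we apply Proposition 2.1 with this $\ell$. For the new values of $S$ and $Z$, (15) and (17) give

$$S\le C\ell^p(\ell^p+Z),\qquad Z^2\le C(S+\ell^{2p}),$$

so that $S\le C\ell^{2p}$. By (18), $\|u-\gamma\|_s\le C\ell^s\le C\bar c^{\,s/p}$. The assertion follows from (24). ∎

We now let the coefficients vary freely and add a weight decay term:

$$J_\lambda(c,t):=\|f-f_n\|_X^2+\lambda\sum_jc_j^2,\qquad(c,t)\in\mathbb R^n\times P^n.$$

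The sign and the size of the coefficients then need not be assumed.

**THEOREM 2.2.** *Let (6) hold, let $h_0$ be as above, and let $\lambda_0>0$. There are $\varepsilon,C>0$ such that the following holds for $f=Kh$ with $\|h-h_0\|_\infty\le\varepsilon$ and for all $\lambda\ge\lambda_0$. Every local minimizer of $J_\lambda$ with $\|f-f_n\|_X\le\varepsilon$ satisfies $0<c_j\le C/n$ for all $j$, and*

$$\|f-f_n\|_X\le C\big(n^{-\frac12-\frac\rho p}+\lambda n^{-1}\big). \tag{28}$$

*Proof.* Optimality of the coefficients means that $u(t_j)=\lambda c_j$ for all $j$. The knots with $c_j\ne0$ are stable. The preceding proof, applied to these knots, shows that their fill distance $\ell_*$ is small with $\varepsilon$ and that (27) holds. In particular, $Z>0$. With $\theta:=\chi_{y,\ell_*}$, estimates (16) and (27) give

$$\begin{aligned}\lambda\sum_{t_j\in B(y,\ell_*)}c_j^2\le\langle\mu,\theta u\rangle&=\gamma\langle\mu,\theta\rangle+\int_Ph'\theta u'-\langle e',\theta u'\rangle\\&\le C|\gamma|Z+C\ell_*^{2\rho-1}Z^2.\end{aligned}$$

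Since $Z^2\le CS$ and $\lambda\ge\lambda_0$, we conclude for small $\varepsilon$ that $\lambda Z\le C|\gamma|$. Thus $\gamma\ne0$ and, by (16),

$$\|u-\gamma\|_\infty\le C\ell_*^{2\rho-1}|\gamma|/\lambda\le|\gamma|/2 .$$

Consequently all $n$ coefficients lie between $\gamma/(2\lambda)$ and $3\gamma/(2\lambda)$. Their sum differs from $\int_Ph$ by $|\langle e,1\rangle|\le C\varepsilon$, so $0<c_j\le C/n$. Theorem 2.1 now applies with $\beta\le C\lambda/n$. ∎

For fixed $\lambda$ and $p\ge2\rho$, (28) is the rate (3). Next we give conditions under which no threshold is needed.

**THEOREM 2.3.** *Let (6) hold, and let $G$ commute with the Laplace–Beltrami operator $\Delta$. There are $\eta,\lambda_1,C>0$ such that the following holds for all $f=Kh$ with $\|h-1\|_\infty\le\eta$ and all $n$.*

(i) *If $c_j=\frac1n\int_Ph$, then every choice of stable knots satisfies (25).*

(ii) *If $\lambda\ge\lambda_1$, then every local minimizer of $J_\lambda$ satisfies (28).*

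*Proof.* In (9) we move one knot at a time along the vectors of an orthonormal basis. This gives $c_j\Delta u(t_j)\le Cc_j^2$. Summing over $j$ and using $\mu=h-Au$, we find

$$\langle Au,-\Delta u\rangle\le C\sum_jc_j^2-\int_P(h-1)\Delta u\le C\sum_jc_j^2+C\eta\|u-\gamma\|_{s+1}.$$

Since $A$ commutes with $(-\Delta)^{1/2}$, (7) shows that the left hand side is at least $C^{-1}\|u-\gamma\|_{s+1}^2$. Together with (24) this yields

$$\|f-f_n\|_X\le C\Big(\Big(\sum_jc_j^2\Big)^{1/2}+\eta+\beta\Big). \tag{29}$$

Let $\varepsilon$ be admissible in Theorems 2.1 and 2.2 for $h_0=1$ and $\lambda_0=1$.

In case (i), the bound (29) is at most $C(n^{-1/2}+\eta)$. This is below $\varepsilon$ if $\eta$ is small and $n\ge n_0$, and then Theorem 2.1 applies. For $n<n_0$ we enlarge $C$.

In case (ii),

$$0\le\lambda\sum_jc_j^2=(f-f_n,f_n)_X\le\tfrac14\|f\|_X^2.$$

Hence $\|f-f_n\|_X\le\|f\|_X$, $\sum_jc_j^2\le C/\lambda$, and $\beta\le\lambda\min_j|c_j|\le C(\lambda/n)^{1/2}$. The bound (29) is therefore below $\varepsilon$ if $\eta$, $1/\lambda_1$, and $\lambda/n$ are less than a suitable constant, and then Theorem 2.2 applies. If $\lambda/n$ is not less than that constant, (28) follows from $\|f-f_n\|_X\le\|f\|_X$. ∎

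To obtain (5), it remains to check that best approximations are no faster. This follows by the usual argument with bump functions.

**PROPOSITION 2.2.** *Let (6) hold and let $0\ne h\in L^\infty(P)$. Then there is a $c(h)>0$ with*

$$\inf_{g\in X_n}\|Kh-g\|_X\ge c(h)\,n^{-\frac12-\frac\rho p}\qquad\text{for all }n.$$

*If $h$ is not constant, the same holds with $X_n+\mathbb R\,K1$ in place of $X_n$.*

*Proof.* A ball $B$ of radius $r\le r_0$ contains $2n$ disjoint balls of radius comparable to $rn^{-1/p}$. Given any $n$ knots, $n$ of these balls contain none of them. Adding cut-off functions supported in those balls and normalizing, we obtain a smooth $\theta_B$ which vanishes outside $B$ and at the knots, and satisfies

$$\int_P\theta_B=1,\qquad0\le\theta_B\le C/|B|,\qquad\|\theta_B\|_s\le C(r)\,n^{s/p}.$$

If $B$ is centred at a Lebesgue point $y$ of $h$, then $\langle e,\theta_B\rangle=\int_Ph\theta_B\to h(y)$ as $r\to0$, uniformly in $n$ and in the knots. Choose $y$ with $h(y)\ne0$, fix $r$ small, and use (7).

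For the second assertion take two Lebesgue points at which $h$ has different values. Then test with $\theta_{B_1}-\theta_{B_2}$, which annihilates constants. ∎

Thus every network satisfying (25) satisfies (5), where the competitors have arbitrary knots and arbitrary real coefficients.

*Remark 2.1.* Neither condition (9) nor the threshold can be omitted from Theorem 2.1.

- Let $P$ be a circle, $G=(1-\Delta)^{-s}$, $h=1$, and $c_j=1/n$. Take $N$ equidistant points and repeat each $n/N$ times. By symmetry (8) holds, but the error is of order $N^{-s}$, however large $n$ is.
- Let $h=1$, and let $\vartheta\in C^\infty(P)$ have a nondegenerate local maximum at $t_0$ with $\vartheta(t_0)<\int_P\vartheta$. For $\kappa>0$, the neuron $(\kappa\phi,\vartheta)\in X\oplus\mathbb R$ satisfies (6). For small $\kappa$, the problem with $n=1$ and $c_1=1$ has a stationary point near $t_0$ at which $\nabla^2u$ is negative definite. Placing all $n$ knots there, with $c_j=1/n$, gives a strict local minimizer whose error does not depend on $n$.

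*Remark 2.2.* Let $X=H^s(P)$ and let $\phi$ be its reproducing kernel, so that $G=(1-\Delta)^{-s}$. For $h=1$ and $c_j=1/n$, the number $\|f-f_n\|_X$ is the worst case error of the equal weight cubature rule with nodes $t_j$. On spheres, global minimizers of this error are known to have the optimal order $n^{-s/p}$ (see [3]). For $s>p/2+1$, Theorem 2.3 shows that all local minimizers have this order, and that their covering radius is $\mathcal O(n^{-1/p})$.

## 3. APPLICATIONS TO RELU PERCEPTRONS

Let $\Omega$ be the unit sphere of $\mathbb R^{p+1}$ with normalized surface measure, and let $\nu$ be a smooth, strictly positive probability density on $\Omega$. We consider the activation function

$$\sigma(z)=\max\{z,0\}^k=\tfrac12\big(|z|^k+z^k\big),\qquad k\text{ odd}.$$

The case $k=1$ is the ReLU. Our networks contain an additional trainable term $q$ from the space $\Pi$ of homogeneous polynomials of degree $k$. For $k=1$ this is the linear skip connection used, e.g., in [15].

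Let $Q$ be the orthogonal projection of $L^2(\Omega,\nu)$ onto $X:=\Pi^\perp$. Choosing $q$ optimally amounts to applying $Q$ to the error. The neuron

$$\phi(t):=Q\,\sigma(t^T\cdot)=\tfrac12Q\,|t^T\cdot|^k$$

is even in $t\in\Omega$. It is therefore defined on the projective space $P:=\Omega/\{\pm1\}$, and we identify functions on $P$ with even functions on $\Omega$.

**LEMMA 3.1.** *This neuron satisfies (6) with $\rho=k+\frac12$. If $\nu\equiv1$, then $G$ commutes with $\Delta$.*

*Proof.* Let $Fe(x):=\frac12\int_P|t^Tx|^ke(t)\,dt$, so that $K=QF$. By the Funk–Hecke formula (see [16]), $F$ multiplies the spherical harmonics of even degree $N$ by $(-1)^{N/2}a(N)$, where

$$a(N)=c_{p,k}\,\frac{\Gamma\big(\frac{N-k}2\big)}{\Gamma\big(\frac{N+k+p+1}2\big)},\qquad c_{p,k}\neq0.$$

As $k$ is odd, these numbers are finite and nonzero. By Stirling's expansion they are the values of a classical elliptic symbol of order $-s$, with $s=k+\frac{p+1}2$.

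The operator

$$\Lambda:=\Big(-\Delta+\tfrac{(p-1)^2}4\Big)^{1/2}-\tfrac{p-1}2\in\Psi^1$$

has the eigenvalue $N$ on the harmonics of degree $N$. Hence $F=Ua(\Lambda)$ with $U=e^{i\pi\Lambda/2}$, and $a(\Lambda)\in\Psi^{-s}$ is elliptic [21, Chap. XII]. If $\nu_e$ denotes the even part of $\nu$, then

$$G=a(\Lambda)\,U^{-1}\nu_eU\,a(\Lambda)-G_0,$$

where $G_0$ is a finite rank operator with smooth kernel, arising from $Q$. By Egorov's theorem [21], $U^{-1}\nu_eU$ belongs to $\Psi^0$, and its principal symbol is $\nu_e$ transported by the geodesic flow. So $G$ is an elliptic element of $\Psi^{-2s}$.

If $Ge=0$, then $Fe\in\Pi$ is both even and odd, whence $e=0$. Finally, $G=F^2$ if $\nu\equiv1$. ∎

Theorems 2.1 and 2.2 thus apply to positive densities. By homogeneity, they also cover inputs in $\mathbb R^{p+1}$ with any nondegenerate centred Gaussian distribution.

We now turn to functions

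$$f(x)=\int_\Omega g(t)\,\sigma(t^Tx)\,dt,\qquad g\in L^\infty(\Omega), \tag{30}$$

with no condition on the sign of $g$. Every even $f\in H^\tau(\Omega)$ with $\tau>p+k+\frac12$ has this form, since $F^{-1}f\in H^{\tau-s}\subset L^\infty$. Evenness up to an element of $\Pi$ is necessary for $f$ to be approximable at all. We use the networks

$$f_n(x)=q(x)+b+\frac Mn\sum_{j=1}^n\sigma(t_j^Tx),\qquad q\in\Pi,\quad t_j\in\Omega. \tag{31}$$

The scale $M>0$ is fixed. The bias is $b:=(\bar g-M)\bar\sigma$, where $\bar g:=\int_\Omega g$ and $\bar\sigma:=\int_\Omega\sigma(t^Tx)\,dt$. This is the value for which $f$ and $f_n$ have the same mean over $\Omega$, so it can be computed without knowing $g$.

**THEOREM 3.1.** *There are constants $C_0,C$, depending only on $p$, $k$, and $\nu$, such that the following holds for all $f$ as in (30), all $M\ge C_0\|g\|_\infty$, and all $n$.*

(i) *If $\nu\equiv1$, then every local minimizer of $\|f-f_n\|_{L^2(\Omega,\nu)}$ with respect to $(q,t_1,\dots,t_n)$ satisfies*

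$$\|f-f_n\|_{L^2(\Omega,\nu)}\le CM\,n^{-\frac12-\frac{2k+1}{2p}}. \tag{32}$$

(ii) *For general $\nu$, draw initial knots independently and uniformly, and choose the initial $q$ optimally. With probability at least $1-C/n$, every local minimizer whose error does not exceed the initial error satisfies (32).*

(iii) *If $f\notin\Pi+\mathbb R$, then every function $q+b+\sum_{j=1}^nc_j\sigma(t_j^T\cdot)$, with arbitrary $q\in\Pi$, $b,c_j\in\mathbb R$, and $t_j\in\mathbb R^{p+1}$, has error at least $c\,n^{-\frac12-\frac{2k+1}{2p}}$, where $c>0$ does not depend on $n$.*

*Proof.* Let $g_e$ be the even part of $g$. The odd part contributes only an element of $\Pi$ to (30), so $Qf=Kg_e$. Put $h:=1+(g_e-\bar g)/M$. Then $\int_Ph=1$ and $\|h-1\|_\infty\le2/C_0$. Since $K1=Q\bar\sigma$, we have

$$Q(f-f_n)=M\Big(Kh-\frac1n\sum_j\phi(t_j)\Big). \tag{33}$$

At a local minimizer, $q$ is optimal by convexity. The optimal $q$ depends continuously on the knots. Hence the knots locally minimize the norm of (33) and are stable. For large $C_0$, assertion (i) now follows from Lemma 3.1 and Theorem 2.3(i).

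For (ii), let $\varepsilon$ be given by Theorem 2.1 with $h_0=1$. For large $C_0$ we have $\|h-1\|_\infty\le\varepsilon$ and $\|K(h-1)\|_X\le\varepsilon/2$. For the initial knots, the expected value of $\|K1-\frac1n\sum_j\phi(t_j)\|_X^2$ is at most $C/n$. By Chebyshev's inequality, the initial error is at most $M\varepsilon$ with probability at least $1-C/n$. In that event Theorem 2.1 applies.

In (iii), $g_e$ is not constant. By homogeneity the error is at least the distance of $Kg_e$ from $X_n+\mathbb R\,K1$, so Proposition 2.2 applies. ∎

**COROLLARY 3.1.** *In the situation of Theorem 3.1(i), let $f$ be real analytic, and let $E(t_1,\dots,t_n)$ be the squared error of (31) with optimal $q$. For almost all initial knots, the gradient flow of $E$ on $\Omega^n$ converges to a network satisfying (32).*

*Proof.* By (33),

$$M^{-2}E=\|Kh\|_X^2-\frac2n\sum_j(Gh)(t_j)+\frac1{n^2}\sum_{i,j}(\phi(t_i),\phi(t_j))_X .$$

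The function $Fh$ is the even part of $(f-b)/M$. Since $F$ preserves the exponential decay of harmonic coefficients, $Gh=F(Fh)$ is analytic. The kernel of $G$ is $C^2$, because $2s>p+2$. It is also a polynomial in $z$, $\sqrt{1-z^2}$, and $\arccos z$, where $z=t_i^Tt_j$ (see [7]). Thus $E$ is $C^2$ and globally subanalytic.

Extend $E$ to be homogeneous of degree zero in each $t_j$; this does not change its gradient flow on $\Omega^n$. Gradient trajectories of a globally subanalytic $C^1$ function converge if they stay in a compact subset of its domain [9]. So every trajectory on $\Omega^n$ converges.

The time-one map of the flow is a $C^1$ diffeomorphism. At a stationary point violating (9), its derivative has an eigenvalue greater than $1$. The points whose orbits converge to such fixed points form a null set [10, Theorem 2]. Hence the limit is almost always stable, and only stability was used in the proof of (32). ∎

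*Remark 3.1.* For the ReLU, (32) gives the rate $n^{-\frac12-\frac3{2p}}$ at every local minimizer, with a scale $M$ that does not grow with $n$.

Our results have the following limitations. The constants depend on the dimension, and (4) is the exact error, without sampling of the inputs. Assumption (6) excludes $\rho\le1$ and parameter sets with boundary, such as the boxes in [4]. If the coefficients are free and there is no weight decay, Theorem 2.1 gives a bound only for positive coefficients, and in terms of the largest one. We do not know whether this can be replaced by a bound in terms of the number of distinct knots.
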